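\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}[thm]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\yref}{y_{\rm ref}}
\newcommand{\yhist}{y_{\rm hist}}
\newcommand{\ain}{a_{\rm in}}
\newcommand{\bin}{b_{\rm in}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Funnel control of a uniform drill string with bounded damping:\\
a proof by one contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the feasibility theorem of Berger, Govindaraj, Mitra
and Reis for funnel control of a drill string with constant coefficients and
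bounded single-valued damping. For compatible data that start inside the
funnel, and controller parameters matched to the bit, the closed-loop system
has a global solution. Velocity, strain, controller state and input are
bounded, and the corrected tracking error stays in the funnel. The original
proof combines nonlinear evolution equations for maximal monotone operators
with the method of steps. We instead clip the normalized error and apply
Banach's fixed point theorem once, on the whole time axis. A scalar inequality
then shows that the clipping never acts. The argument also gives uniqueness,
and monotonicity can be relaxed: the distributed damping need only be bounded
and locally Lipschitz, and the damping at the bit bounded, continuous and
one-sided Lipschitz.
\end{abstract}

\noindent\textbf{Keywords:} drill string, funnel control, wave equation,
characteristics, contraction principle

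\section{Introduction}

In rotary drilling, torque is applied at the surface, while the velocity that
matters is that of the bit at the far end of a long elastic string. The torque
reaches the bit as a torsional wave, so it acts with a delay;
see~\cite{Balanov} for the resulting dynamics. We consider the model
\begin{equation}\label{eq:plant}
\begin{aligned}
 \rho\,\phi_{tt}(\xi,t)&=G\phi_{\xi\xi}(\xi,t)-F_d(\xi,\phi_t(\xi,t)),
   \qquad 0<\xi<\ell,\ t>0,\\
 J\dot y(t)&=-\Gamma G\phi_\xi(\ell,t)-F_e(y(t)),\\
 G\phi_\xi(0,t)&=u(t),\qquad y(t)=\phi_t(\ell,t),\qquad z(t)=\phi_t(0,t),\\
 \phi(\xi,0)&=\phi_0(\xi),\qquad \phi_t(\xi,0)=v_0(\xi).
\end{aligned}
\end{equation}
Here $\phi$ is the rotary angle, $u$ is the applied torque, and $y$ and $z$
are the angular velocities at the bit and at the top. The length $\ell$,
density $\rho$, shear modulus $G$, bit inertia $J$ and second moment of area
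$\Gamma$ are positive constants. The bounded functions $F_d$ and $F_e$
describe the damping along the string and at the bit.

Funnel control, which originates in~\cite{IRS}, confines a tracking error to a
prescribed region by means of a gain that is singular on the boundary of that
region. Berger, Govindaraj, Mitra and Reis~\cite{BGMR} designed such a
controller for~\eqref{eq:plant}. It compensates the delay by a correction of
the reference signal, modeled on~\cite{BBHR}, which in turn builds
on~\cite{BR}. Their main result~\cite[Thm.~4.4]{BGMR} asserts that this
controller is feasible. Its proof, the only one we know of, is an induction
over intervals whose length is the travel time of the wave. On each interval it
solves a singular equation for the error, then the wave equation, and then an
equation for the bit. The middle step relies on a solution theory developed
in~\cite[Secs.~2 and~3]{BGMR} from the theorems of Minty and Rockafellar, the
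existence theorems of Barbu and Evans, a result on Nemytskii relations, a
lifting of the boundary data and the computation of an adjoint operator.

The purpose of this note is to prove the feasibility theorem without that
theory and without the induction. We cut the feedback loop at two places: at
the velocity inside $F_d$, and at the normalized error inside the gain. Given
these two functions, all other signals can be computed one after another. We
clip the recomputed error to an interval $[-\eps,\eps]$ with $\eps<1$. The
resulting map has bounded range and is a contraction on the whole time axis,
so it yields global existence, uniqueness and boundedness together. It remains
to check that the clipping is inactive for $\eps$ close to~$1$. The only
existence theorems we use are Banach's fixed point theorem and
Carath\'eodory's theorem for a scalar differential equation.

Our contribution is this arrangement of the proof; its ingredients are known.
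The cancellation of the delayed input and the estimate near the funnel
boundary, which make up Lemma~\ref{lem:inactive}, are adapted from the proof
in~\cite{BGMR}. The cancellation is in the spirit of the Smith
predictor~\cite{Smith}, and the estimate is standard in funnel control.
Exponentially weighted norms go back to Bielecki~\cite{Bielecki}, and their use
along characteristics is classical~\cite[Ch.~3]{Bressan}. Fixed point arguments
of this kind are applied to linear wave equations with dynamic boundary
conditions in~\cite[Sec.~5.2]{DCNR}, and d'Alembert's formula is used for
non-monotone damping in~\cite{CMP}. Saturation as an input constraint in funnel
control is studied in~\cite{HIR}. Truncation of the funnel nonlinearity as a
device of proof, removed afterwards by an exit time argument, is used by Hastir
and Reis~\cite{HR1,HR2} for passive systems, within the framework of maximal
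monotone operators.

The open-loop theorem~\cite[Thm.~3.3]{BGMR}, which allows variable
coefficients and set-valued damping, is a separate result. We neither use nor
reprove it.

\subsection{Control objective}

Let $c:=\sqrt{G/\rho}$ be the wave speed and $\omega:=\ell/c$ the travel time.
We are given a reference signal and a funnel boundary,
\[
 \yref,\ \psi\in W^{1,\infty}([-\omega,\infty)),\qquad \inf\psi>0 .
\]
With a correction term $I$ generated by the controller, the goal is
\[
 |y(t-\omega)-\yref(t-\omega)+I(t)|<\psi(t-\omega)\qquad\text{for all }t\ge0,
\]
together with boundedness of the input and of the state
$(\phi_\xi,\phi_t,y,I)$. The angle $\phi$ itself need not be bounded, since
the string may keep turning. The word ``bounded'' in~\cite[Thm.~4.4]{BGMR} has
to be read in this way, as Remark~\ref{rem:angle} shows.

\subsection{Notation}

All functions are real-valued, and measurable functions are identified if they
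agree almost everywhere. We write $L^2:=L^2(0,\ell)$ and
$Q_T:=[0,\ell]\times[0,T)$ for $T\in(0,\infty]$. For $\lambda>0$ and a
function $x$ on $[0,T)$ or on $Q_T$ we set
\[
 \|x\|_\lambda:=\esssup\ \exp(-\lambda t)\,|x| ,
\]
while $\|x\|_\infty$ is the unweighted essential supremum. Finally,
$\sat_\eps(s):=\max\{-\eps,\min\{s,\eps\}\}$.

\subsection{Organization of the article}

Section~\ref{sec:prelim} contains two elementary lemmas. In
Section~\ref{sec:loop} we recall the controller and write the closed-loop
system along characteristics. The feasibility theorem is proved in
Section~\ref{sec:main}, and Section~\ref{sec:concl} concludes.

\section{Transport equations and a scalar differential equation}
\label{sec:prelim}

We first recall how transport equations are integrated.

\begin{lem}[Characteristics]\label{lem:char}
Let $g\in L^\infty(Q_T)$. Locally integrable functions $a,b$ on the interior
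of $Q_T$ are distributional solutions of
\begin{equation}\label{eq:transport}
 a_t+ca_\xi=-g,\qquad b_t-cb_\xi=-g
\end{equation}
if, and only if, there are $\ain,\bin\in L^1_{\rm loc}(-\omega,T)$ such that,
almost everywhere,
\begin{align}
 a(\xi,t)&=\ain\big(t-\tfrac{\xi}{c}\big)
   -\int_0^{\min\{t,\,\xi/c\}}g(\xi-cs,t-s)\,ds,\label{eq:a}\\
 b(\xi,t)&=\bin\big(t-\tfrac{\ell-\xi}{c}\big)
   -\int_0^{\min\{t,\,(\ell-\xi)/c\}}g(\xi+cs,t-s)\,ds.\label{eq:b}
\end{align}
If in addition $a,b\in C([0,T),L^2)$, then $\ain(s)=a(-cs,0)$ and
$\bin(s)=b(\ell+cs,0)$ for almost all $s\in(-\omega,0)$.
\end{lem}

\begin{proof}
In the coordinates $(t-\xi/c,\,t)$, the operator $\partial_t+c\partial_\xi$ is
the derivative in the second coordinate, and it maps the integral
in~\eqref{eq:a} to $g$. So the equation for $a$ says that the sum of $a$ and
this integral depends only on $t-\xi/c$. For the last claim let $t\to0$: the
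integral is $O(t)$, and translation is continuous in $L^1_{\rm loc}$. The
claims for $b$ follow by replacing $\xi$ with $\ell-\xi$.
\end{proof}

Setting $\xi=0$ or $\xi=\ell$ in \eqref{eq:a} and \eqref{eq:b} defines the
boundary values of $a$ and $b$ for almost all~$t$. By Fubini's theorem they do
not depend on the representative of $g$. Let $Kg$ denote either of the two
integrals, or one of its boundary values. The interval of integration has
length at most $\omega$, and $\int_0^\infty\exp(-\lambda s)\,ds=1/\lambda$.
Hence
\begin{equation}\label{eq:K}
 \|Kg\|_\infty\le\omega\|g\|_\infty,\qquad
 \|Kg\|_\lambda\le\lambda^{-1}\|g\|_\lambda .
\end{equation}

The next lemma serves both for the bit and, with $h=0$, for the controller
state. We use Carath\'eodory's theorem~\cite[\S10]{Walter}: if $F(t,x)$ is
measurable in $t$, continuous in $x$ and bounded on bounded sets, then
$\dot x=F(t,x)$, $x(0)=x_0$, has an absolutely continuous local solution, which
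can be continued as long as it remains bounded.

\begin{lem}[A stable scalar equation]\label{lem:ode}
Let $\alpha>0$ and $L\ge0$, and let $h:\R\to\R$ be continuous and bounded with
$s\mapsto h(s)+Ls$ non-decreasing. For $r\in L^\infty(0,T)$ and $x_0\in\R$, the
problem
\[
 \dot x=-\alpha x-h(x)+r,\qquad x(0)=x_0,
\]
has a unique solution on $[0,T)$. It belongs to $W^{1,\infty}(0,T)$, and
$\|x\|_\infty\le|x_0|+(\|h\|_\infty+\|r\|_\infty)/\alpha$. The solutions
$x_1,x_2$ for inputs $r_1,r_2$ and a common initial value satisfy
\[
 \|x_1-x_2\|_\lambda\le2\lambda^{-1}\|r_1-r_2\|_\lambda
 \qquad\text{for all }\lambda>2L .
\]
\end{lem}

\begin{proof}
By variation of constants, every local solution obeys the stated bound. It
therefore extends to $[0,T)$, and $\dot x$ is bounded by the equation. The
condition on $h$ gives
$\frac{d}{dt}|x_1-x_2|\le L|x_1-x_2|+|r_1-r_2|$ almost everywhere. Integration
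yields
$\lambda\|x_1-x_2\|_\lambda\le L\|x_1-x_2\|_\lambda+\|r_1-r_2\|_\lambda$,
which proves the last estimate and uniqueness.
\end{proof}

\section{The closed-loop system}\label{sec:loop}

\subsection{Controller and assumptions}

Let $k>0$, let $p$ be smooth with compact support and $p(0)=1$, and put
\[
 \alpha:=\frac{G\Gamma}{cJ},\qquad \beta:=\frac{\Gamma}{J},\qquad
 \theta(t):=\psi(t-\omega),\qquad N(s):=\frac{ks}{1-s^2}\quad(|s|<1).
\]
The controller of~\cite{BGMR} is
\begin{equation}\label{eq:FC}
\boxed{\begin{aligned}
 w(t)&=y(t-\omega)-\yref(t-\omega)+I(t),\qquad e(t)=w(t)/\theta(t),\\
 v(t)&=N(e(t))+\hat p(t),\\
 \dot I(t)&=-\alpha I(t)-\beta\big(v(t)-v(t-2\omega)\big),\qquad I(0)=0,\\
 u(t)&=\tfrac Gc\,z(t)+v(t).
\end{aligned}}
\end{equation}
The histories are $y=\yhist$ on $[-\omega,0]$, for a given function $\yhist$,
and $v=\hat v$ on $[-2\omega,0)$. Here
\[
 \hat v:=G\phi_0'(0)-\tfrac Gc\,v_0(0),\qquad
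 e_0:=\frac{\yhist(-\omega)-\yref(-\omega)}{\psi(-\omega)},\qquad
 \hat p:=\big(\hat v-N(e_0)\big)p .
\]
As in~\cite[Thm.~4.4]{BGMR}, the error is formed with the exact value of
$y(t-\omega)$.

\begin{assumption}\label{ass}\
\begin{enumerate}[label=(\roman*)]
\item $F_d:[0,\ell]\times\R\to\R$ is bounded and locally Lipschitz continuous.
\item $F_e:\R\to\R$ is bounded and continuous, and $s\mapsto F_e(s)/J+Ls$ is
 non-decreasing for some $L\ge0$.
\item $\phi_0\in C^1([0,\ell])$ and $v_0\in C([0,\ell])$.
\item $\yhist\in W^{1,\infty}([-\omega,0])$, $\yhist(0)=v_0(\ell)$ and
 $|e_0|<1$.
\end{enumerate}
\end{assumption}

\begin{rem}
These conditions follow from~\cite[Assumption~4.1]{BGMR}. There $F_d$ is
bounded, $C^2$ and non-decreasing in the velocity, (ii) holds with $L=0$, the
data satisfy $\phi_0\in C^2$ and $v_0,\yhist\in C^1$ with
$\yhist(0)=v_0(\ell)$, and the whole history lies in the funnel.
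Assumption~\ref{ass} also admits all bounded Lipschitz damping laws, for
example smoothed Stribeck characteristics.
\end{rem}

\subsection{Solutions and their characteristic form}

Introduce the downward and upward waves and the damping term,
\begin{equation}\label{eq:riemann}
 a:=\phi_t-c\phi_\xi,\qquad b:=\phi_t+c\phi_\xi,\qquad
 g:=\rho^{-1}F_d(\xi,\phi_t),
\end{equation}
and let $a_0:=v_0-c\phi_0'$ and $b_0:=v_0+c\phi_0'$. The wave equation
in~\eqref{eq:plant} becomes~\eqref{eq:transport}. Since $g$ is bounded,
Lemma~\ref{lem:char} provides boundary values of $a$ and $b$, and hence of
$\phi_t$ and $\phi_\xi$, for any distributional solution of finite energy.
These boundary values are meant in the following definition.

\begin{defn}[Solutions]\label{def:sol}
A \emph{solution} of the closed-loop system \eqref{eq:plant}, \eqref{eq:FC} on
$[0,T)$ is a triple $(\phi,y,I)$ with $\phi,\phi_t,\phi_\xi\in C([0,T),L^2)$,
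with $y:[-\omega,T)\to\R$ and $I:[0,T)\to\R$ locally absolutely continuous,
and with $|e|<1$ on $[0,T)$, which has the prescribed initial data and
histories, satisfies the wave equation in distributions, and satisfies the
other equations for almost all $t$. It is \emph{maximal} if it has no proper
extension, and \emph{global} if $T=\infty$.
\end{defn}

We rewrite the three conditions at the ends of the string. As
$c/G=\beta/\alpha$, the feedback $G\phi_\xi(0,t)=\frac Gc\phi_t(0,t)+v(t)$
means $a(0,t)=-\frac\beta\alpha v(t)$. The condition $\phi_t(\ell,t)=y(t)$
means $b(\ell,t)=2y(t)-a(\ell,t)$, and then
$c\phi_\xi(\ell,t)=y(t)-a(\ell,t)$. The initial and boundary conditions are
therefore equivalent to
\begin{align}
 \ain(s)&=\begin{cases}
   a_0(-cs),&-\omega\le s<0,\\
   -\frac\beta\alpha\,v(s),&s\ge0,\end{cases}\label{eq:ain}\\
 \dot y(t)&=-\alpha y(t)-J^{-1}F_e(y(t))+\alpha\,a(\ell,t),
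   \qquad y|_{[-\omega,0]}=\yhist,\label{eq:y}\\
 \bin(s)&=\begin{cases}
   b_0(\ell+cs),&-\omega\le s<0,\\
   2y(s)-a(\ell,s),&s\ge0.\end{cases}\label{eq:bin}
\end{align}
Inserting \eqref{eq:a} and \eqref{eq:ain} into \eqref{eq:y} gives the delay
equation for $y$ with which the closed-loop system is written in~\cite{BGMR}.

\section{Feasibility of the controller}\label{sec:main}

Let Assumption~\ref{ass} hold, and fix $T\in(0,\infty]$ and
$\eps\in[|e_0|,1)$. Given arbitrary measurable functions $q:Q_T\to\R$ and
$e:[0,T)\to[-\eps,\eps]$, which stand for the velocity and the normalized
error, we define in this order:
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item $g:=\rho^{-1}F_d(\xi,q)$, and $v:=N(e)+\hat p$ with history $\hat v$;
\item $a$ by \eqref{eq:a} and \eqref{eq:ain};
\item $y$ by \eqref{eq:y} and $I$ by the third line of \eqref{eq:FC}, using
 Lemma~\ref{lem:ode};
\item $b$ by \eqref{eq:b} and \eqref{eq:bin}, and
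 $w(t):=y(t-\omega)-\yref(t-\omega)+I(t)$.
\end{enumerate}
We call these functions the \emph{signals} of $(q,e)$, and set
\[
 \Phi_{\eps,T}(q,e):=\Big(\frac{a+b}2,\ \sat_\eps\Big(\frac w\theta\Big)\Big).
\]

\begin{lem}[The clipped loop]\label{lem:fix}
The map $\Phi_{\eps,T}$ has exactly one fixed point. This fixed point and its
signals $v,a,b$ are bounded and continuous, and its signals $y,I$ belong to
$W^{1,\infty}$.
\end{lem}

\begin{proof}
\emph{Step 1 (Bounded range).}
We have $|g|\le\rho^{-1}\|F_d\|_\infty$ and
$|v|\le N(\eps)+\|\hat p\|_\infty+|\hat v|$. By \eqref{eq:K} and
Lemma~\ref{lem:ode}, the signals $a$, $a(\ell,\cdot)$, $y$, $I$ and $b$ are in
turn bounded by a constant $R$ independent of $(q,e)$, and
$y,I\in W^{1,\infty}$. So the range of $\Phi_{\eps,T}$, and with it every fixed
point, lies in
\[
 X:=\big\{(q,e)\ \big|\ \|q\|_\infty\le R,\ \|e\|_\infty\le\eps\big\}.
\]

\emph{Step 2 (Contraction).}
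Let $\lambda>1+2L$. For two elements of $X$, let $\delta$ denote the difference
of corresponding quantities. The set $X$ is complete for the distance
\[
 d:=\lambda^{-1}\|\delta q\|_\lambda+\|\delta e\|_\lambda ,
\]
being closed in a product of weighted $L^\infty$ spaces. Below, $C$ denotes
constants independent of $\lambda$ and of the two elements. Since $F_d$ is
Lipschitz on $[0,\ell]\times[-R,R]$ and $N$ is Lipschitz on $[-\eps,\eps]$,
\[
 \lambda^{-1}\|\delta g\|_\lambda+\|\delta v\|_\lambda\le Cd .
\]
The differences $\delta v,\delta y,\delta\ain,\delta\bin$ vanish for negative
times, so delaying them does not increase their norm. Hence \eqref{eq:K} and
Lemma~\ref{lem:ode} give, in the order (2), (3), (4),
\begin{gather*}
 \|\delta a\|_\lambda+\|\delta a(\ell,\cdot)\|_\lambda\le Cd,\qquad
 \|\delta y\|_\lambda+\|\delta I\|_\lambda\le Cd/\lambda,\\
 \|\delta b\|_\lambda\le Cd,\qquad \|\delta w\|_\lambda\le Cd/\lambda .
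\end{gather*}
As $\sat_\eps$ is $1$-Lipschitz, the distance between the two images is at most
\[
 \frac{\|\delta a\|_\lambda+\|\delta b\|_\lambda}{2\lambda}
 +\frac{\|\delta w\|_\lambda}{\inf\psi}\le\frac{C}{\lambda}\,d .
\]
For large $\lambda$, Banach's theorem yields a unique fixed point.

\emph{Step 3 (Continuity).}
The continuous pairs in $X$ with $e(0)=e_0$ form a nonempty set $X_0$. It is
closed, because convergence in $d$ is locally uniform. For $(q,e)\in X_0$ we
have $v(0)=\hat v$. The identities $-\frac\beta\alpha\hat v=a_0(0)$ and
$2\yhist(0)-a_0(\ell)=b_0(\ell)$ then show that $\ain$ and $\bin$ have no jump
at $0$. Thus all signals are continuous, and
$\sat_\eps(w(0)/\theta(0))=e_0$. So $\Phi_{\eps,T}$ maps $X_0$ into itself, and
the fixed point lies in $X_0$.
\end{proof}

To remove the clipping we use the following constant, which depends on neither
$\eps$ nor $T$:
\begin{align*}
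 M:={}&\|\dot y_{\rm ref}+\alpha\yref\|_\infty+\beta\|\hat p\|_\infty
   +\|\dot y_{\rm hist}+\alpha\yhist\|_\infty+\beta|\hat v|
   +\alpha\|a_0\|_\infty\\
  &+\alpha\omega\rho^{-1}\|F_d\|_\infty+J^{-1}\|F_e\|_\infty .
\end{align*}

\begin{lem}[The clipping is inactive]\label{lem:inactive}
If $\beta N(\eps)\ge M+\|\dot\psi\|_\infty$, then the fixed point $(q,e)$ of
$\Phi_{\eps,T}$ satisfies $|w|\le\eps\theta$, and hence $e=w/\theta$, on
$[0,T)$.
\end{lem}

\begin{proof}
The equation for $I$ gives $\dot w=-\alpha w-\beta N(e)+m$ almost everywhere,
where
\[
 m(t):=\big[(\dot y+\alpha y)(t-\omega)+\beta v(t-2\omega)\big]
   -(\dot y_{\rm ref}+\alpha\yref)(t-\omega)-\beta\hat p(t).
\]
For $t<\omega$ the bracket equals
$(\dot y_{\rm hist}+\alpha\yhist)(t-\omega)+\beta\hat v$. For $t>\omega$, by
\eqref{eq:y}, \eqref{eq:a} and \eqref{eq:K}, it differs from
\[
 \alpha\,\ain(t-2\omega)+\beta v(t-2\omega)
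\]
by at most $\alpha\omega\rho^{-1}\|F_d\|_\infty+J^{-1}\|F_e\|_\infty$. By
\eqref{eq:ain}, the displayed sum is zero for $t\ge2\omega$, and its modulus is
at most $\alpha\|a_0\|_\infty+\beta|\hat v|$ for $\omega<t<2\omega$. Therefore
$\|m\|_\infty\le M$.

Let $\sigma\in\{-1,1\}$. The function $\eta:=\sigma w-\eps\theta$ is Lipschitz,
and $\eta(0)\le0$ because $|e_0|\le\eps$. Wherever $\eta>0$ we have
$\sigma w>0$ and $e=\sat_\eps(w/\theta)=\sigma\eps$. Almost everywhere on that
set,
\[
 \dot\eta=-\alpha\sigma w-\beta N(\eps)+\sigma m-\eps\dot\theta
 \le-\beta N(\eps)+M+\|\dot\psi\|_\infty\le0 .
\]
So $\max\{\eta,0\}$ is non-increasing, and thus identically zero.
\end{proof}

The two lemmas give the feasibility theorem~\cite[Thm.~4.4]{BGMR} under the
weaker Assumption~\ref{ass}, with uniqueness included.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass} hold, and apply the controller~\eqref{eq:FC}, with
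$\alpha=\frac{G\Gamma}{cJ}$, $\beta=\frac\Gamma J$ and any $k>0$, to the drill
string~\eqref{eq:plant}.
\begin{enumerate}[label=(\roman*)]
\item The closed-loop system has a global solution $(\phi,y,I)$, and every
 solution is a restriction of it. In particular, every maximal solution is
 global. Moreover, $\phi\in C^1(Q_\infty)$, so that
 $\phi,\phi_t,\phi_\xi\in C([0,\infty),L^2)$, the functions $\phi_t$ and
 $\phi_\xi$ are bounded on $Q_\infty$, and
 \[
  y\in W^{1,\infty}([-\omega,\infty)),\qquad I\in W^{1,\infty}([0,\infty)).
 \]
\item The signals $v$, $z$ and $u$ are bounded.
\item There is $\eps\in(0,1)$ such that, for all $t\ge0$,
 \[
  |y(t-\omega)-\yref(t-\omega)+I(t)|\le\eps\,\psi(t-\omega)<\psi(t-\omega).
 \]
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Step 1 (Existence and bounds).}
Since $N(s)\to\infty$ as $s\nearrow1$, we can choose $\eps\in(|e_0|,1)$ as in
Lemma~\ref{lem:inactive}. Let $(q,e)$ be the fixed point of
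$\Phi_{\eps,\infty}$, so that $q=(a+b)/2$, and put
\[
 \phi(\xi,t):=\phi_0(\xi)+\int_0^tq(\xi,s)\,ds .
\]
By Lemma~\ref{lem:char}, the continuous functions $a,b$
satisfy~\eqref{eq:transport}. Subtracting the two equations gives
$\partial_t\frac{b-a}{2c}=q_\xi$ in distributions, and $\frac{b-a}{2c}=\phi_0'$
at $t=0$. Integration in time yields $\phi_\xi=\frac{b-a}{2c}$, while
$\phi_t=\frac{a+b}2$ by definition. Hence $\phi\in C^1(Q_\infty)$ and
\eqref{eq:riemann} holds. Now \eqref{eq:transport} is the wave equation,
\eqref{eq:ain}--\eqref{eq:bin} are the initial and boundary conditions, and
\eqref{eq:FC} holds because $e=w/\theta$. So $(\phi,y,I)$ is a global solution.
The bounds in (i) and (ii) follow from Lemma~\ref{lem:fix}, since
$z=\phi_t(0,\cdot)$ and $u=\frac Gcz+v$. Assertion (iii) is
Lemma~\ref{lem:inactive}.

\emph{Step 2 (Uniqueness).}
Consider two solutions on $[0,T)$, and let $0<S<T$. Their normalized errors are
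continuous with values in $(-1,1)$, so both are bounded in modulus by some
$\eps'\in[|e_0|,1)$ on $[0,S]$. For either solution, Lemma~\ref{lem:char},
equations \eqref{eq:ain}--\eqref{eq:bin} and the uniqueness in
Lemma~\ref{lem:ode} show that the signals of the pair $(\phi_t,e)$ are the
solution's own $v,a,y,I,b,w$. This pair is therefore a fixed point of
$\Phi_{\eps',S}$. By Lemma~\ref{lem:fix}, the two solutions have the same
$\phi_t$, $y$ and $I$ on $[0,S)$, and hence the same $\phi$. As $S<T$ was
arbitrary, they coincide.
\end{proof}

The two remarks below compare the statement with that of~\cite{BGMR}. They are
not needed for the proof.

\begin{rem}[The rotary angle]\label{rem:angle}
The last step of the proof of~\cite[Thm.~4.4]{BGMR} lists $\phi$ among the
bounded signals. This is true of $\phi_t$ and $\phi_\xi$, but false in general
for the angle itself. Take $F_d=0$, $F_e=0$, $\phi_0=0$, $v_0=1$, $\yhist=1$,
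$\psi=1$ and $\yref=1-e_*$, where $e_*\in(-1,0)$ solves $N(e_*)=-G/c$. All
hypotheses of~\cite{BGMR} hold, with $\hat v=-G/c$, $e_0=e_*$ and $\hat p=0$.
The solution is the steady rotation
\[
 \phi(\xi,t)=t,\qquad y=1,\qquad I=0,\qquad v=-G/c,\qquad u=0 .
\]
In general, Theorem~\ref{thm:main} gives
\[
 \Big|\phi(\xi,t)-\phi_0(\ell)-\int_0^ty(s)\,ds\Big|
 =|\phi(\xi,t)-\phi(\ell,t)|\le\ell\,\|\phi_\xi\|_\infty .
\]
So the twist of the string is always bounded, and $\phi$ is bounded exactly
when $t\mapsto\int_0^ty(s)\,ds$ is.
\end{rem}

\begin{rem}[Other solution concepts]
Strong and generalized solutions are introduced in~\cite[Def.~2.5]{BGMR}. Both
kinds are covered by Definition~\ref{def:sol}, and hence by our uniqueness
statement. This is clear for strong solutions. A generalized solution is a
limit of implicit Euler approximations in the energy norm, uniformly on compact
time intervals. Summing that scheme in time shows that the approximations of
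$\int_0^ta\,ds$ and $\int_0^tb\,ds$ converge in $W^{1,2}(0,\ell)$. So all
equations, including those at the boundary, pass to the limit in
time-integrated form.

If $\phi_0'$ and $v_0$ are Lipschitz, as they are in~\cite{BGMR}, then our
solution is a strong one. Indeed, $y$ and $v=N(w/\theta)+\hat p$ are Lipschitz
by Theorem~\ref{thm:main}, and so is $\ain$. For $0<\tau\le1$ let
\[
 D(t):=\|a(\cdot,t+\tau)-a(\cdot,t)\|_\infty
      +\|b(\cdot,t+\tau)-b(\cdot,t)\|_\infty .
\]
Formulas \eqref{eq:a} and \eqref{eq:b} give $D(0)\le C\tau$. Applied to the
differences, they give $D(t)\le C\tau+C\int_0^tD(s)\,ds$, with $C$ independent
of $\tau$ and $t$. By Gronwall's inequality, $a$ and $b$ are locally Lipschitz
in $t$, and by~\eqref{eq:transport} also in $\xi$. Thus
$\phi\in W^{2,\infty}(Q_T)$ for all finite $T$, and the wave equation holds
almost everywhere.
\end{rem}

\section{Conclusion}\label{sec:concl}

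For constant coefficients and damping as in Assumption~\ref{ass}, feasibility
of the controller~\eqref{eq:FC} rests on two facts. The feedback absorbs the
upward wave at the top, so the loop with a clipped error is bounded and can be
solved by one contraction. The correction term cancels the delayed input, so
the disturbance in the error equation has a bound independent of the clipping
level. Neither fact requires monotone damping. Both use exactly matched
controller parameters and bounded damping, and we make no claim about
parameter mismatch, unbounded damping or variable coefficients.

\end{document}
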